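\documentclass[aps,pra,onecolumn]{revtex4}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Exact asymptotics of the minimax error for discriminating Gaussian states from their symplectic spectra alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Minkowski bound for discriminating two Gaussian states depends only on their symplectic spectra, but it is not tight, and the measurement behind it requires the full states. We treat the harder problem in which the tester, too, knows only the spectra. For $n$ modes and $N\geq 2n+2$ copies, we give an explicit test and bound its error uniformly in squeezing and displacement. Its exponent is optimal and at least the Minkowski exponent. For any two fixed distinct spectra, we find the minimax error in closed form up to a factor that tends to one as $N\rightarrow\infty$.
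\end{abstract}

\maketitle

\section{Introduction}

How well two hypotheses can be told apart depends on how much is known about them. For two completely specified quantum states, the minimal error probability on $N$ copies decays at the rate given by the quantum Chernoff bound \cite{Audenaert,NS}. For Gaussian states of $n$ bosonic modes, this bound is a function of the displacements, the symplectic spectra and the symplectic matrices that define the normal modes \cite{Calsamiglia,PL}. Pirandola and Lloyd \cite{PL} eliminated everything except the spectra by means of the Minkowski determinant inequality. Their \emph{Minkowski bound} has become a standard tool \cite{RMP}, also in asymmetric testing \cite{SB}.

That result has two limitations. First, its exponent is in general not optimal for $n\geq 2$. Second, only the \emph{value} of the bound is independent of the normal modes. To achieve it, the tester is assumed to perform the Helstrom measurement, which is built from the two full states.

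Here we remove both limitations. We consider the smallest error $P_{U}^{(N)}$ that a single test can guarantee for all pairs of Gaussian states with two given spectra, with no restriction on squeezing or displacement. For $N\geq 2n+2$ we prove
\begin{equation}
P_{U}^{(N)}\leq \tfrac{1}{2}(5N)^{n(n-1)/2}R^{N-2n}~,  \label{intro}
\end{equation}
where $R$ is an elementary function of the spectra. As a consequence, the Minkowski bound for known states improves to $R^{N}/2$ for every $N$. We also prove that our test is minimax up to an explicit \emph{relative} error of order $N^{-1/2}$. Finally, we compute $P_{U}^{(N)}$ up to a factor $1+o(1)$ for any two fixed distinct spectra, allowing degeneracies and pure modes. When there are no pure modes, its order is
\begin{equation}
P_{U}^{(N)}\asymp N^{sd_{A}+(1-s)d_{B}-1/2}R^{N}~,  \label{order}
\end{equation}
where $s$ is the optimal Chernoff parameter and $d_{A}$ ($d_{B}$) counts the pairs of modes that are degenerate only in the first (second) spectrum.

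Our measurement is a bosonic counterpart of the Young diagram measurement of Keyl and Werner \cite{KW}, which is optimal for testing spectra in finite dimension \cite{OW}. It rests on the duality between the orthogonal and symplectic groups \cite{KV,HTW}. This duality has recently been used for testing Gaussianity \cite{Briet} and for optimal tomography of Gaussian states \cite{Chen}; see Ref.~\cite{Rubin} for tests of fermionic invariants. The tomography of Ref.~\cite{Chen} already yields a test with exponentially small error and no energy constraint, but its guarantee does not identify the optimal exponent. The closest testing results known to us are those of Kumagai and Hayashi \cite{KH}, whose removal of the displacement we borrow, and of Tsuda \cite{Tsuda}, who tests the displacement under unknown squeezing. The quantum Hunt--Stein theorems of Refs.~\cite{KH,KLY} require an amenable group, which the symplectic group is not, so our lower bound needs a separate argument.

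We proceed as follows. Sec.~\ref{GaussSEC} describes the measurement and its statistics. Sec.~\ref{ProbSEC} recalls the known bounds and states the problem. Sec.~\ref{MainSEC} contains the upper bound, the lower bound, the exact asymptotics and some examples. We conclude in Sec.~\ref{ConcSEC}. The results quoted from the literature are stated in Appendix~\ref{APP}.

\section{Gaussian states in brief\label{GaussSEC}}

We use the conventions of Ref.~\cite{PL}, where the vacuum has correlation matrix (CM) $\mathbf{I}$ and $\mathbf{\Omega}$ is the symplectic form. Every $n$-mode Gaussian state can be written as
\begin{equation}
\rho =\hat{U}_{\mathbf{\bar{x}},\mathbf{S}}\,\sigma _{a}\,\hat{U}_{\mathbf{\bar{x}},\mathbf{S}}^{\dagger }~,\qquad \sigma _{a}:=\bigotimes_{k=1}^{n}(1-a_{k})\sum_{j=0}^{\infty }a_{k}^{j}|j\rangle \langle j|~,\qquad a_{k}:=\frac{\alpha _{k}-1}{\alpha _{k}+1}~.
\end{equation}
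The Gaussian unitary $\hat{U}_{\mathbf{\bar{x}},\mathbf{S}}$ consists of a symplectic transformation $\hat{U}_{\mathbf{S}}$ and a displacement $\mathbf{\bar{x}}$. The numbers $\alpha _{1}\geq \cdots \geq \alpha _{n}\geq 1$ form the symplectic spectrum, which we always list in decreasing order. A mode with $\alpha_k=1$ is called pure. We write $\mathcal{G}_{\alpha }$ for the set of all Gaussian states with spectrum $\alpha $. A second spectrum $\beta $ defines $b$ and $\mathcal{G}_{\beta }$ in the same way.

\subsection{Decomposition of many copies and its application to the spectrum}

Let $N\geq 2n+2$, and set
\begin{equation}
m:=N-1~,\qquad d:=n(n-1)/2~,\qquad \Delta (x):=\prod_{i\leq j}(1-x_{i}x_{j})~.
\end{equation}
Mixing identical copies by a real orthogonal matrix leaves their joint CM unchanged. If the first row of this matrix is $(1,\ldots ,1)/\sqrt{N}$, then
\begin{equation}
\rho ^{\otimes N}\longrightarrow \rho ^{\prime }\otimes \rho _{0}^{\otimes m}~,  \label{com}
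\end{equation}
where $\rho ^{\prime }$ and $\rho _{0}$ have the CM of $\rho $ and displacements $\sqrt{N}\mathbf{\bar{x}}$ and $0$. The state $\rho _{0}^{\otimes m}$ is still invariant under the group $O(m)$ that mixes the last $m$ copies, and this group commutes with every $\hat{U}_{\mathbf{S}}^{\otimes m}$.

The passive transformations of the $n$ modes form a group $U(n)$. Under $O(m)\times U(n)$, the Hilbert space of the $m$ copies is the orthogonal sum of the spaces
\begin{equation}
\mathcal{H}_{\lambda ,l}\cong E_{\lambda }\otimes \left[ F_{\lambda }\otimes \mathrm{Sym}^{l}(\mathrm{Sym}^{2}\mathbb{C}^{n})\right] ~,\qquad l=0,1,2,\ldots  \label{Howe}
\end{equation}
(see Appendix~\ref{APP}). Here $\lambda =(\lambda _{1}\geq \cdots \geq \lambda _{n}\geq 0)$ is a Young diagram, and $E_{\lambda }$ and $F_{\lambda }$ are the corresponding irreducible representations of $O(m)$ and $U(n)$. The vectors of $\mathcal{H}_{\lambda ,l}$ contain $\sum_k\lambda_k+2l$ photons, and we call $l$ the \emph{level}. Let $D_{\lambda }:=\dim E_{\lambda }$, and let $\chi _{\lambda }$ be the Schur polynomial, i.e., the character of $F_{\lambda }$.

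Our measurement applies Eq.~(\ref{com}), ignores $\rho ^{\prime }$, and measures the projectors $\hat{\Pi}_{\lambda }$ onto $\bigoplus_{l}\mathcal{H}_{\lambda ,l}$. It depends only on $n$ and $N$.

\begin{lemma}
\label{LawLEM}For every $\rho \in \mathcal{G}_{\alpha }$, the outcome $\lambda $ has probability
\begin{equation}
p_{a}(\lambda )=\frac{D_{\lambda }\chi _{\lambda }(a)}{\Delta (a)}\prod_{k=1}^{n}(1-a_{k})^{m}~.  \label{law}
\end{equation}
In the state $\sigma _{a}^{\otimes m}$, the level is independent of $\lambda $ and has mean at most $n(n+1)\alpha _{1}/8$.
\end{lemma}

\noindent \textbf{Proof.}~Being an isotypic projector of $O(m)$, $\hat{\Pi}_{\lambda }$ commutes with $\hat{U}_{\mathbf{S}}^{\otimes m}$. We may therefore take $\rho _{0}=\sigma _{a}$. The operator $\sigma _{a}^{\otimes m}$ equals $\prod_{k}(1-a_{k})^{m}$ times the action of $\mathrm{diag}(a)$ in the polynomial extension of the representation of $U(n)$. The trace of this action on $\mathcal{H}_{\lambda ,l}$ is $D_{\lambda }\chi _{\lambda }(a)$ times the coefficient of $t^{l}$ in $\prod_{i\leq j}(1-ta_{i}a_{j})^{-1}$. This gives Eq.~(\ref{law}) and the independence. The mean level is $\sum_{i\leq j}a_{i}a_{j}/(1-a_{i}a_{j})$, and each term is at most $(\alpha _{1}-1)^{2}/(4\alpha _{1})\leq \alpha _{1}/4$.~$\blacksquare $

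The same trace computation gives, for complex $|x_{k}|<1$,
\begin{equation}
\sum_{\lambda }D_{\lambda }\chi _{\lambda }(x)=\Delta (x)\prod_{k=1}^{n}(1-x_{k})^{-m}~.  \label{gen}
\end{equation}

\section{Chernoff and Minkowski bounds\label{ProbSEC}}

Consider two equiprobable states $\rho _{A}\in \mathcal{G}_{\alpha }$ and $\rho _{B}\in \mathcal{G}_{\beta }$. A test is an operator $0\leq \hat{T}\leq \hat{I}$ associated with the answer $A$. It errs with probability
\begin{equation}
P_{err}(\hat{T};\rho _{A},\rho _{B})=\tfrac{1}{2}\Tr[(\hat{I}-\hat{T})\rho _{A}^{\otimes N}]+\tfrac{1}{2}\Tr[\hat{T}\rho _{B}^{\otimes N}]~.
\end{equation}
Let $P^{(N)}$ be the minimum over $\hat{T}$, and let $Q_{s}:=\Tr(\rho _{A}^{s}\rho _{B}^{1-s})$. The quantum Chernoff bound and the main theorem of Ref.~\cite{PL} read
\begin{equation}
P^{(N)}\leq P_{QC}^{(N)}:=\tfrac{1}{2}\big[\inf_{s}Q_{s}\big]^{N}\leq M^{(N)}:=\tfrac{1}{2}\big[\inf_{s}M_{s}\big]^{N}~.  \label{Mink}
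\end{equation}
All such infima are over $0<s<1$. With $\Phi _{p}^{\pm }(x):=(x+1)^{p}\pm (x-1)^{p}$,
\begin{equation}
M_{s}:=4^{n}\Big[\prod_{k}\phi _{k}^{1/n}+\prod_{k}\tilde{\phi}_{k}^{1/n}\Big]^{-n},\qquad \phi _{k}:=\Phi _{s}^{+}(\alpha _{k})\Phi _{1-s}^{-}(\beta _{k})~,\qquad \tilde{\phi}_{k}:=\Phi _{s}^{-}(\alpha _{k})\Phi _{1-s}^{+}(\beta _{k})~.
\end{equation}

\subsection{The problem with unknown normal modes}

Eq.~(\ref{Mink}) bounds $\sup_{\rho _{A},\rho _{B}}\inf_{\hat{T}}P_{err}$. A tester who knows only the spectra must choose $\hat{T}$ first, and so faces the minimax, or \emph{universal}, error
\begin{equation}
P_{U}^{(N)}:=\inf_{\hat{T}}~\sup_{\rho _{A}\in \mathcal{G}_{\alpha },\,\rho _{B}\in \mathcal{G}_{\beta }}P_{err}(\hat{T};\rho _{A},\rho _{B})~.
\end{equation}
One possible test measures $\lambda $ and answers $A$ when $p_{a}(\lambda )\geq p_{b}(\lambda )$. By Lemma~\ref{LawLEM}, it has the same error $H^{(N)}$ on every pair of states. Hence
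\begin{equation}
P^{(N)}\leq P_{U}^{(N)}\leq H^{(N)}:=\tfrac{1}{2}\sum_{\lambda }\min \{p_{a}(\lambda ),p_{b}(\lambda )\}~.  \label{Hdef}
\end{equation}
The quantity that will replace $M_{s}$ is the value of $Q_{s}$ on the thermal pair $(\sigma _{a},\sigma _{b})$:
\begin{equation}
R_{s}:=\prod_{k=1}^{n}r_{s}(a_{k},b_{k})=\prod_{k=1}^{n}\frac{4}{\phi _{k}+\tilde{\phi}_{k}}~,\qquad r_{s}(x,y):=\frac{(1-x)^{s}(1-y)^{1-s}}{1-x^{s}y^{1-s}}\leq 1~,\qquad R:=\inf_{s}R_{s}~.  \label{Rdef}
\end{equation}

\section{Universal bounds for discriminating Gaussian states\label{MainSEC}}

We first control the Schur polynomials in Eq.~(\ref{law}). Let $x^{\lambda }:=\prod_{k}x_{k}^{\lambda _{k}}$. The basis of $F_\lambda$ due to Feigin, Fourier and Littelmann \cite{FFL} gives
\begin{equation}
h_{\lambda }(x):=\frac{\chi _{\lambda }(x)}{x^{\lambda }}=\sum_{\mathbf{u}\in \mathcal{S}(\lambda )}\prod_{i<j}(x_{j}/x_{i})^{u_{ij}}~.  \label{FFLeq}
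\end{equation}
The set $\mathcal{S}(\lambda )$ of nonnegative integer arrays is described in Appendix~\ref{APP}. It is closed under lowering entries, and its elements satisfy $u_{ij}\leq \lambda _{i}-\lambda _{j}$.

\begin{lemma}
\label{SchurLEM}Let $0<s<1$ and let all $a_{k},b_{k}>0$. Set $z_{k}:=a_{k}^{s}b_{k}^{1-s}$ and $t_{k}:=-\ln z_{k}$. Then
\begin{equation}
\frac{h_{\lambda }(a)^{s}h_{\lambda }(b)^{1-s}}{h_{\lambda }(z)}\leq R_{s}^{1-n}\prod_{i<j}2(2+\lambda _{i}t_{i})~,\qquad \frac{\Delta (z)}{\Delta (a)^{s}\Delta (b)^{1-s}}\leq R_{s}^{-n}~.  \label{twoineq}
\end{equation}
\end{lemma}

\noindent \textbf{Proof.}~Write $r_{k}:=r_{s}(a_{k},b_{k})$. Regard the $d$ ratios in Eq.~(\ref{FFLeq}) as independent variables, and change them one at a time from $w=z_{j}/z_{i}$ to $q=a_{j}/a_{i}$. When the other exponents are fixed, $u_{ij}$ runs over an interval $\{0,\ldots ,L\}$ with $L\leq \lambda _{i}$. Each change therefore multiplies the sum by at most
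\begin{equation}
\varrho :=\max_{0\leq L\leq \lambda _{i}}\frac{1+q+\cdots +q^{L}}{1+w+\cdots +w^{L}}~.
\end{equation}
If $q\leq w$, then $\varrho =1$. If $w<q\leq 1$, then
\begin{equation}
(1-q)\varrho \leq 1-w~,\qquad \varrho \leq 1+\lambda _{i}(1-w)~.
\end{equation}
The first inequality follows from $1-q^{L+1}\leq 1-w^{L+1}$. The second follows from
\begin{equation}
[1+L(1-w)]\sum_{u=0}^{L}w^{u}=\sum_{u=0}^{L}w^{u}+L(1-w^{L+1})\geq L+1~.
\end{equation}
We also have $1-w\leq 1-z_{j}$ and $s(1-a_{i})\leq 1-a_i^s\leq 1-z_{i}\leq \min \{1-z_{j},t_{i}\}$. Since $1-a_{j}\leq (1-a_{i})+(1-q)$, we obtain
\begin{equation}
(1-a_{j})\varrho \leq (1-a_{i})[1+\lambda _{i}(1-w)]+(1-w)\leq s^{-1}(1-z_{j})(2+\lambda _{i}t_{i})~.
\end{equation}
Next we use $(1-s)(1-b_{j})\leq 1-z_{j}$ and $s^{s}(1-s)^{1-s}\geq 1/2$, which give
\begin{equation}
\varrho ^{s}\leq \frac{2+\lambda _{i}t_{i}}{s^{s}\,r_{j}}\left( \frac{1-b_{j}}{1-z_{j}}\right) ^{1-s}\leq \frac{2(2+\lambda _{i}t_{i})}{r_{j}}~.
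\end{equation}
By symmetry, the last bound also holds for the $(1-s)$th power of the factor associated with $b$. As $w$ lies between $a_{j}/a_{i}$ and $b_{j}/b_{i}$, at most one of the two factors exceeds $1$ for each pair $(i,j)$. Multiplying over the pairs and using $\prod_{i<j}r_{j}\geq R_{s}^{n-1}$ proves the first claim.

For the second claim, note that $r_{s}(x,y)$ is the Chernoff sum $\sum_{j}P_{x}(j)^{s}P_{y}(j)^{1-s}$ of the geometric laws $P_{x}(j)=(1-x)x^{j}$. By H\"{o}lder's inequality, merging outcomes cannot decrease such a sum. If $X\sim P_{x}$ and $X^{\prime }\sim P_{x^{\prime }}$ are independent, then $\min \{X,X^{\prime }\}\sim P_{xx^{\prime }}$ and $\lfloor X/2\rfloor \sim P_{x^{2}}$. Thus $r_{s}(a_{i}a_{j},b_{i}b_{j})$ is at least $r_{i}r_{j}$ for $i<j$, and at least $r_{i}$ for $i=j$. Therefore
\begin{equation}
\frac{\Delta (a)^{s}\Delta (b)^{1-s}}{\Delta (z)}=\prod_{i\leq j}r_{s}(a_{i}a_{j},b_{i}b_{j})\geq R_{s}^{n}~.\qquad\blacksquare
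\end{equation}

This leads to a bound whose prefactor does not depend on the states at all.

\begin{theorem}
\label{UpperTHEO}Let $\alpha $ and $\beta $ be arbitrary $n$-mode symplectic spectra, and let $N\geq 2n+2$. For every $0<s<1$,
\begin{equation}
\sum_{\lambda }p_{a}(\lambda )^{s}p_{b}(\lambda )^{1-s}\leq (5N)^{d}R_{s}^{N-2n}~.  \label{Renyi}
\end{equation}
In particular,
\begin{equation}
P_{U}^{(N)}\leq H^{(N)}\leq \tfrac{1}{2}(5N)^{d}R^{N-2n}~.  \label{upper}
\end{equation}
\end{theorem}

\noindent \textbf{Proof.}~By continuity and Fatou's lemma, we may assume that all $a_{k},b_{k}>0$. Denote by $\E_{z}$ the expectation under $p_{z}$. From Eq.~(\ref{law}) and Lemma~\ref{SchurLEM},
\begin{equation}
\sum_{\lambda }p_{a}^{s}p_{b}^{1-s}=\frac{R_{s}^{m}\Delta (z)}{\Delta (a)^{s}\Delta (b)^{1-s}}\,\E_{z}\frac{h_{\lambda }(a)^{s}h_{\lambda }(b)^{1-s}}{h_{\lambda }(z)}\leq R_{s}^{N-2n}\,\E_{z}\prod_{i<j}2(2+\lambda _{i}t_{i})~.  \label{step}
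\end{equation}
This settles $n=1$. For $n\geq 2$, put $Y:=\sum_{k}\lambda _{k}t_{k}$. Since $\sum_{i<j}\lambda _{i}t_{i}\leq (n-1)Y$, the arithmetic-geometric mean inequality bounds the last product by $(4/n)^{d}(n+Y)^{d}$.

Take $0<\epsilon <1$ and $z_{k}^{\prime }:=z_{k}^{1-\epsilon }$. Eq.~(\ref{FFLeq}) gives $h_{\lambda }(z)\leq h_{\lambda }(z^{\prime })$, that is, $e^{\epsilon Y}\chi _{\lambda }(z)\leq \chi _{\lambda }(z^{\prime })$. Moreover, $\Delta (z^{\prime })\leq \Delta (z)$ and $1-z_{k}^{\prime }\geq (1-\epsilon )(1-z_{k})$. Eq.~(\ref{gen}) then yields $\E_{z}e^{\epsilon Y}\leq (1-\epsilon )^{-mn}$. Using $y^{d}\leq (d/e\epsilon )^{d}e^{\epsilon y}$ for $y\geq0$, and choosing $\epsilon =d/(d+Nn)$, we get
\begin{equation}
\E_{z}(n+Y)^{d}\leq \Big(\frac{d}{e\epsilon }\Big)^{d}(1-\epsilon )^{-Nn}\leq (d+Nn)^{d}~.
\end{equation}
The last expectation in Eq.~(\ref{step}) is thus at most $(4N+2n-2)^{d}\leq (5N)^{d}$. Finally, Eq.~(\ref{upper}) follows from $\min \{p_{a},p_{b}\}\leq p_{a}^{s}p_{b}^{1-s}$.~$\blacksquare $

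For small $N$, the right-hand side of Eq.~(\ref{upper}) can exceed $M^{(N)}$, since it refers to a harder task. For known states, however, the overhead disappears.

\begin{corollary}
\label{MinkCOR}For all $\rho _{A}\in \mathcal{G}_{\alpha }$, $\rho _{B}\in \mathcal{G}_{\beta }$ and $0<s<1$, we have $Q_{s}\leq R_{s}\leq M_{s}$. Hence, for every $N\geq 1$,
\begin{equation}
P_{QC}^{(N)}\leq \tfrac{1}{2}R^{N}\leq M^{(N)}~.
\end{equation}
No smaller function of the spectra bounds $Q_{s}$. Moreover, $R_{s}<M_{s}$ unless $\phi _{k}/\tilde{\phi}_{k}$ is independent of $k$.
\end{corollary}

\noindent \textbf{Proof.}~After the mixing of Eq.~(\ref{com}), both $N$-copy states commute with every $\hat{\Pi}_{\lambda }$. H\"{o}lder's trace inequality in each block gives $Q_{s}^{N}\leq \sum_{\lambda }p_{a}^{s}p_{b}^{1-s}$. Taking $N$th roots in Eq.~(\ref{Renyi}) and letting $N\rightarrow \infty $, we find $Q_{s}\leq R_{s}$. Equality holds for $(\sigma _{a},\sigma _{b})$. The comparison with $M_{s}$ is the superadditivity of the geometric mean, $\prod_{k}(\phi _{k}+\tilde{\phi}_{k})^{1/n}\geq \prod_{k}\phi _{k}^{1/n}+\prod_{k}\tilde{\phi}_{k}^{1/n}$, which is strict for non-proportional positive vectors.~$\blacksquare $

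This corollary, unlike the results on $P_{U}^{(N)}$, can also be deduced from the formula for $Q_{s}$ in Ref.~\cite{PL} and Hiroshima's majorization for the symplectic spectrum of a sum \cite{Hiroshima}.

\subsection{Optimality of the test}

For a compact group, averaging would turn any test into an invariant one. No invariant average exists on the symplectic group. We use a smooth weight instead, and show that the averaged test is nearly constant on the low levels of every block $\lambda $. The estimate is uniform in $\lambda $, so it gives a relative error. This matters because the probabilities being compared are exponentially small.

\begin{theorem}
\label{LowerTHEO}Let $\alpha $ and $\beta $ be arbitrary $n$-mode spectra, $\nu :=\max \{\alpha _{1},\beta _{1}\}$ and $N\geq 2n+2$. Then
\begin{equation}
(1-\delta _{N})H^{(N)}\leq P_{U}^{(N)}\leq H^{(N)}~,\qquad \delta _{N}:=n(n+1)\sqrt{\frac{2(n+2)\nu }{N-2n}}~.
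\end{equation}
\end{theorem}

\noindent \textbf{Proof.}~Take any test with worst-case error $P$. We must show that $P\geq (1-\delta _{N})H^{(N)}$.

\emph{Step 1: displacements.} Write the test in the modes of Eq.~(\ref{com}), and replace $\rho ^{\prime }$ by the thermal state with CM $\theta \mathbf{I}$. This defines a test $\hat{T}_{\theta }$ on $m$ copies. The thermal state is a mixture of displaced versions of any Gaussian state with CM at most $\theta \mathbf{I}$. So, on any given zero-mean pair, $\hat{T}_{\theta }$ has error at most $P$ once $\theta $ is large. A weak-$\ast $ limit point as $\theta \rightarrow \infty $ has error at most $P$ on all zero-mean pairs. Its average over $O(m)$, which we call $\hat{T}_{\infty }$, has the same errors.

\emph{Step 2: smoothing.} Let $f(\mathbf{S})\propto \exp (-\frac{1}{2}\Tr\,\mathbf{K})$, with $\mathbf{K}:=\mathbf{S}^{T}\mathbf{S}$, be a probability density for the bi-invariant Haar measure of the symplectic group. All its moments are finite, because the Haar volume of $\{\Vert \mathbf{S}\Vert \leq t\}$ grows polynomially in $t$. The test
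\begin{equation}
\hat{T}:=\int d\mathbf{S}\,f(\mathbf{S})\,(\hat{U}_{\mathbf{S}}^{\otimes m})^{\dagger }\,\hat{T}_{\infty }\,\hat{U}_{\mathbf{S}}^{\otimes m}
\end{equation}
has error at most $P$ on $(\sigma _{a}^{\otimes m},\sigma _{b}^{\otimes m})$, and it commutes with $O(m)\times U(n)$.

Let $\mathfrak{p}$ be the space of real symmetric matrices that anticommute with $\mathbf{\Omega }$. It has dimension $n(n+1)$ and generates the squeezers. By $U(n)$ invariance, $\E_{f}\mathbf{K}=c\mathbf{I}$ for some $c\geq 1$. For $\mathbf{X}\in \mathfrak{p}$, differentiating $\int f(\mathbf{S}e^{t\mathbf{X}})d\mathbf{S}=1$ twice gives
\begin{equation}
\E_{f}(\Tr\,\mathbf{XK})^{2}=2c\,\Tr\,\mathbf{X}^{2}~.  \label{Fisher}
\end{equation}
The orthogonal projection of $\mathbf{K}$ onto $\mathfrak{p}$ is $(\mathbf{K}-\mathbf{K}^{-1})/2$. Since $\Tr\,\mathbf{K}^{-1}=\Tr\,\mathbf{K}$, its squared Hilbert--Schmidt norm satisfies
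\begin{equation}
\Tr\big[(\mathbf{K}+\mathbf{K}^{-1})^{2}/4\big]-2n\geq (\Tr\,\mathbf{K})^{2}/(2n)-2n~.
\end{equation}
Summing Eq.~(\ref{Fisher}) over an orthonormal basis of $\mathfrak{p}$ thus gives $2n(c^{2}-1)\leq 2cn(n+1)$, whence $c\leq n+2$.

Let $\hat{G}$ be the anti-Hermitian generator of $e^{t\mathbf{X}}$ on the $m$ copies. Conjugating $\hat{T}$ by $e^{t\hat{G}}$ translates $f$ on the right. Since $\Vert \hat{T}_{\infty }-\hat{I}/2\Vert \leq 1/2$, the change in $\hat T$ has norm at most $\frac{|t|}{2}\E_{f}|\Tr\,\mathbf{XK}|$. We differentiate between vectors with finitely many photons and use Eq.~(\ref{Fisher}), obtaining
\begin{equation}
\Vert \lbrack \hat{G},\hat{T}]\Vert ^{2}\leq \tfrac{1}{2}(n+2)\Tr\,\mathbf{X}^{2}~.
\end{equation}
Let $\hat{c}_{i\mu }$ annihilate a photon in mode $i$ of copy $\mu $, and let $\hat{B}_{ij}:=\sum_{\mu }\hat{c}_{i\mu }\hat{c}_{j\mu }$. Both $\hat{B}_{ij}^{\dagger }-\hat{B}_{ij}$ and $\mathrm{i}(\hat{B}_{ij}^{\dagger }+\hat{B}_{ij})$ are generators of the above kind, with $\Tr\,\mathbf{X}^{2}=4$ for $i\neq j$ and $\Tr\,\mathbf{X}^{2}=8$ for $i=j$. Therefore
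\begin{equation}
\sum_{i,j=1}^{n}\Vert \lbrack \hat{B}_{ij},\hat{T}]\Vert ^{2}\leq \gamma ^{2}:=2n(n+1)(n+2)~.  \label{comm}
\end{equation}

\emph{Step 3: a Casimir identity.} The groups $U(n)$ and $O(m)$ have generators $\hat{A}_{ij}:=\sum_{\mu }\hat{c}_{i\mu }^{\dagger }\hat{c}_{j\mu }$ and $\hat{L}_{\mu \mu ^{\prime }}:=\sum_{i}(\hat{c}_{i\mu }^{\dagger }\hat{c}_{i\mu ^{\prime }}-\hat{c}_{i\mu ^{\prime }}^{\dagger }\hat{c}_{i\mu })$. Normal ordering shows that
\begin{equation}
\hat{Z}:=\sum_{i,j}\hat{B}_{ij}^{\dagger }\hat{B}_{ij}=\sum_{i,j}\hat{A}_{ij}\hat{A}_{ji}+(m-n-1)\sum_{i}\hat{A}_{ii}+\tfrac{1}{2}\sum_{\mu ,\mu ^{\prime }}\hat{L}_{\mu \mu ^{\prime }}^{2}~.
\end{equation}
In particular, $\hat{Z}$ commutes with $\hat{T}$. On a $U(n)$ component of type $\tilde{\lambda}$, the first two terms add up to $\sum_{i}\tilde{\lambda}_{i}(\tilde{\lambda}_{i}+m-2i)$. The last term is constant on the block $\lambda $, and its value is fixed by the fact that $\hat{Z}=0$ at level zero. By the Littlewood--Richardson rule, the types occurring in $\mathcal{H}_{\lambda ,l}$ are obtained by adding $2l$ boxes to $\lambda $. Every eigenvalue of $\hat{Z}$ on $\mathcal{H}_{\lambda ,l}$ therefore satisfies
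\begin{equation}
\zeta =\sum_{i}(\tilde{\lambda}_{i}-\lambda _{i})(\tilde{\lambda}_{i}+\lambda _{i}+m-2i)\geq 2l(N-2n)~.  \label{gap}
\end{equation}

\emph{Step 4: induction on the level.} The test $\hat{T}$ preserves each finite-dimensional space $\mathcal{H}_{\lambda ,l}$. By Schur's lemma, it is a scalar $\tau _{\lambda }$ on $\mathcal{H}_{\lambda ,0}$. Let $e_{l}$ be the norm of $\hat{T}-\tau _{\lambda }$ on $\mathcal{H}_{\lambda ,l}$, so that $e_{0}=0$. For $l\geq 1$, choose a unit vector $\psi \in \mathcal{H}_{\lambda ,l}$ with $(\hat{T}-\tau _{\lambda })\psi =\pm e_{l}\psi $ and $\hat{Z}\psi =\zeta \psi $. Then $\hat{B}_{ij}\psi \in \mathcal{H}_{\lambda ,l-1}$, $\sum_{i,j}\Vert \hat{B}_{ij}\psi \Vert ^{2}=\zeta $, and
\begin{equation}
\pm e_{l}\hat{B}_{ij}\psi =(\hat{T}-\tau _{\lambda })\hat{B}_{ij}\psi +[\hat{B}_{ij},\hat{T}]\psi ~.
\end{equation}
The triangle inequality in the direct sum over $(i,j)$, together with Eq.~(\ref{comm}), gives $e_{l}\leq e_{l-1}+\gamma /\sqrt{\zeta }$. By Eq.~(\ref{gap}),
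\begin{equation}
e_{l}\leq \gamma \sqrt{2l/(N-2n)}~.
\end{equation}

Whenever $p_{a}(\lambda )p_{b}(\lambda )>0$, let $\tau _{\lambda }^{a}$ and $\tau _{\lambda }^{b}$ be the expectations of $\hat{T}$ in $\sigma _{a}^{\otimes m}$ and $\sigma _{b}^{\otimes m}$, conditioned on $\lambda $. By Lemma~\ref{LawLEM} and the concavity of the square root, each differs from $\tau _{\lambda }$ by at most $\gamma \sqrt{n(n+1)\nu /[4(N-2n)]}=\delta _{N}/2$. Summing over these $\lambda $,
\begin{equation}
2P\geq \sum_{\lambda }[p_{a}(1-\tau _{\lambda }^{a})+p_{b}\tau _{\lambda }^{b}]\geq \sum_{\lambda }\min \{p_{a},p_{b}\}(1-\tau _{\lambda }^{a}+\tau _{\lambda }^{b})\geq 2(1-\delta _{N})H^{(N)}~.\qquad \blacksquare
\end{equation}

\subsection{Exact asymptotics of the error}

Fix $\alpha \neq \beta $, labelled so that $\beta $ has at least as many pure modes as $\alpha $. Let $n_{0}$ be the number of nonzero $b_{k}$, and set
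\begin{equation}
\ell _{0}:=\sum_{k=1}^{n}\ln \frac{1-a_{k}}{1-b_{k}}~,\qquad \ell _{k}:=\ln \frac{a_{k}}{b_{k}}~,\quad z_{k}:=a_{k}^{s}b_{k}^{1-s}\quad (1\leq k\leq n_{0})~.
\end{equation}
Put $z_{k}:=0$ for $k>n_{0}$, and $y_{k}:=z_{k}/(1-z_{k})$ for all $k$. The function $\ln R_{s}$ extends smoothly to $[0,1]$, with first and second derivatives
\begin{equation}
\bar{\ell}:=\ell _{0}+\sum_{k=1}^{n_{0}}\ell _{k}y_{k}~,\qquad v:=\sum_{k=1}^{n_{0}}\ell _{k}^{2}y_{k}(1+y_{k})~.
\end{equation}
It vanishes at $s=0$, is negative on $(0,1)$, and is either strictly convex or linear. It thus has a unique minimizer in $(0,1]$. In this subsection, $s$ denotes that minimizer. We have $s<1$ whenever the spectra have equally many pure modes, and $v>0$ whenever $\bar{\ell}=0$.

For $x=a,b$ define
\begin{equation}
\kappa _{x}:=\frac{\Delta (z)}{\Delta (x)}\prod_{i<j:\,z_{i}>z_{j}}\Big(1-\frac{z_{j}}{z_{i}}\Big)\omega _{ij}(x)~,\qquad \omega _{ij}(x):=
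\begin{cases}
(1-x_{j}/x_{i})^{-1}~, & x_{i}>x_{j}~, \\
m(y_{i}-y_{j})/(j-i)~, & x_{i}=x_{j}~.
\end{cases}
\end{equation}
Each $\kappa _{x}$ is a positive constant times a nonnegative integer power of $m=N-1$. Finally, let $g(t):=\min \{e^{(1-s)t},e^{-st}\}$.

\begin{theorem}
\label{ExactTHEO}For any two fixed distinct $n$-mode spectra, as $N\rightarrow \infty $,
\begin{equation}
P_{U}^{(N)}=\tfrac{1}{2}\,J\,\kappa _{a}^{s}\kappa _{b}^{1-s}R^{N-1}\,[1+o(1)]~,  \label{exact}
\end{equation}
and the same formula holds for $H^{(N)}$. The factor $J>0$ is as follows.

(i) If $s<1$ and $\ell _{1},\ldots ,\ell _{n_{0}}$ generate a dense subgroup of $\mathbb{R}$, then $J=[s(1-s)\sqrt{2\pi vm}]^{-1}$.

(ii) If $s<1$ and they generate a lattice $\eta \mathbb{Z}$ with $\eta>0$, then
\begin{equation}
J=\frac{\eta }{\sqrt{2\pi vm}}\sum_{j\in \mathbb{Z}}g\Big(m\ell _{0}+\ln \frac{\kappa _{a}}{\kappa _{b}}+j\eta \Big)~.
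\end{equation}

(iii) If $s=1$ and $\bar{\ell}<0$, then $J=1$.

(iv) If $s=1$ and $\bar{\ell}=0$, then $J$ is the probability that $\sum_{k=1}^{n_0}\ell _{k}\sqrt{y_{k}(1+y_{k})}\,\xi _{k}<0$, where $\xi \in \mathbb{R}^{n_{0}}$ has density proportional to
\begin{equation}
e^{-|\xi |^{2}/2}\prod_{i<j\leq n_{0}:\,z_{i}=z_{j}}\big(\max \{\xi _{i}-\xi _{j},0\}\big)^{2}~.  \label{GUE}
\end{equation}
\end{theorem}

The proof follows the tilting method of Bahadur and Rao \cite{BR}. The density in Eq.~(\ref{GUE}) is of the random-matrix type familiar from Young diagrams of random words \cite{ITW}.

\medskip
\noindent \textbf{Proof.}~By Theorem~\ref{LowerTHEO}, it suffices to treat $H^{(N)}$. Constants below may depend on the spectra.

\emph{Step 1: tilting.} Only diagrams with at most $n_{0}$ rows contribute, since $p_{b}$ vanishes on the others. For these diagrams, $u_{ij}=0$ in Eq.~(\ref{FFLeq}) whenever $i>n_{0}$, and $1\leq h_{\lambda }(x)\leq (1+\lambda _{1})^{d}$ for $x=a,b,z$. With $W:=m\ell _{0}+\sum_{k=1}^{n_{0}}\ell _{k}\lambda _{k}$, Eq.~(\ref{law}) gives
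\begin{equation}
p_{a}=R^{m}p_{z}\frac{\Delta (z)h_{\lambda }(a)}{\Delta (a)h_{\lambda }(z)}e^{(1-s)W}~,\qquad p_{b}=R^{m}p_{z}\frac{\Delta (z)h_{\lambda }(b)}{\Delta (b)h_{\lambda }(z)}e^{-sW}~.  \label{tilt}
\end{equation}
The product of $E_{\lambda }$ with the highest weight vector of $F_{\lambda }$ has $\lambda _{k}$ photons in the $m$ copies of mode $k$. Hence $D_{\lambda }\leq \prod_{k}\binom{m+\lambda _{k}-1}{\lambda _{k}}$, and
\begin{equation}
p_{z}(\lambda )\leq C(1+\lambda _{1})^{d}\,\pi (\lambda )~,\qquad \pi (\lambda ):=\prod_{k=1}^{n_{0}}\binom{m+\lambda _{k}-1}{\lambda _{k}}(1-z_{k})^{m}z_{k}^{\lambda _{k}}~.
\end{equation}
Here $\pi $ is the law of $n_{0}$ independent sums of $m$ geometric variables, with means $my_{k}$. Call a diagram with at most $n_0$ rows \emph{typical} if $|\lambda _{k}-my_{k}|\leq m^{2/3}$ for all $k$. Under $\pi $, these inequalities fail with probability $e^{-\Omega (m^{1/3})}$, and each moment of $\lambda _{1}$ is polynomially bounded in $m$. By the Cauchy--Schwarz inequality, the atypical diagrams have $p_{z}$-probability $O(1/m)$. By Eq.~(\ref{tilt}) and $g\leq 1$, they likewise contribute $O(R^{m}/m)$ to $H^{(N)}$, which is negligible in Eq.~(\ref{exact}).

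\emph{Step 2: Schur polynomials of typical diagrams.} Let $x\in \mathbb{C}^{n}$ have nonincreasing moduli, with $x_{k}\neq 0$ for $k\leq n_{0}$. Suppose that each pair $i<j$ with $i\leq n_{0}$ is either \emph{tied}, meaning $x_{i}=x_{j}$, or \emph{split}, meaning $|x_{i}|>|x_{j}|$ and $z_{i}>z_{j}$. We claim that
\begin{equation}
h_{\lambda }(x)=\mathcal{N}_{\lambda }\Big[\prod_{\mathrm{split}}(1-x_{j}/x_{i})^{-1}+O(1/m)\Big]~,\qquad \mathcal{N}_{\lambda }:=\prod_{\mathrm{tied}}\frac{\lambda _{i}-\lambda _{j}+j-i}{j-i}~,  \label{hasym}
\end{equation}
uniformly over typical $\lambda $ and over such $x$ with given moduli.

The arrays in $\mathcal{S}(\lambda )$ that vanish on the split pairs label a basis of the irreducible representation, with highest weight $\lambda $, of the block-diagonal subgroup of $U(n)$ whose blocks are the runs of equal $x_{k}$. By Weyl's dimension formula, there are $\mathcal{N}_{\lambda }$ of them. Now fix the split entries of $\mathbf{u}$, with total $L$, and count the admissible choices of tied entries. There are at most $\mathcal{N}_{\lambda }$, since entries may be lowered.

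For a lower bound, set $\lambda _{i}^{\prime }:=\lambda _{i}-L\,\#\{k:i\leq k<n,~z_{k}>z_{k+1}\}$. This is a diagram if $L/m$ is below a positive constant. Any array in $\mathcal{S}(\lambda ^{\prime })$ supported on tied pairs is an admissible choice. Indeed, every constraint in Eq.~(\ref{Dyck}) that involves a split pair has a right-hand side larger by at least $L$ for $\lambda $ than for $\lambda ^{\prime }$, and no constraint has a smaller one. The count is therefore at least $\mathcal{N}_{\lambda ^{\prime }}$. In passing from $\mathcal{N}_{\lambda }$ to $\mathcal{N}_{\lambda ^{\prime }}$, the factors with $z_{i}=z_{j}$ do not change, while the others are of order $m$ and change by $O(L)$. So the count lies between $(1-CL/m)\mathcal{N}_{\lambda }$ and $\mathcal{N}_{\lambda }$, and this holds for all $L$ if $C$ is large enough. Summing against the geometrically decaying weights of the split entries proves Eq.~(\ref{hasym}).

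The claim applies to $x=z$ and $x=a$, and also to $x=b$ if $s<1$. In the ratio $h_\lambda(x)/h_\lambda(z)$, the factors with $z_i=z_j$ cancel. Thus, uniformly over typical $\lambda $,
\begin{equation}
\frac{\Delta (z)h_{\lambda }(x)}{\Delta (x)h_{\lambda }(z)}=\kappa _{x}[1+o(1)]\qquad (x=a,\text{ or }x=b\text{ and }s<1)~.  \label{kappa}
\end{equation}

\emph{Step 3: the case $s<1$.} Put $t_{m}:=\ln (\kappa _{a}/\kappa _{b})=O(\ln m)$. Eqs.~(\ref{tilt}) and~(\ref{kappa}) give
\begin{equation}
2H^{(N)}=R^{m}\kappa _{a}^{s}\kappa _{b}^{1-s}\big\{[1+o(1)]\,\E_{z}g(W+t_{m})+O(1/m)\big\}~.  \label{Hg}
\end{equation}
For real $\tau $, let $x_{k}:=z_{k}e^{\mathrm{i}\tau \ell _{k}}$ for $k\leq n_{0}$, and $x_{k}:=0$ otherwise. Since $0<s<1$, the equality $z_{i}=z_{j}>0$ forces $a_{i}=a_{j}$ and $b_{i}=b_{j}$, hence $x_{i}=x_{j}$. So Eq.~(\ref{hasym}) applies to $x$, with the same tied pairs as for $z$. Let $W^{\prime }$ be the variable $W$ under the law $\pi $. It is a sum of $m$ independent identically distributed variables with mean $\bar{\ell}=0$ and variance $v$. Eq.~(\ref{gen}) says that
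\begin{equation}
\E_{z}\Big[e^{\mathrm{i}\tau W}\frac{h_{\lambda }(x)}{h_{\lambda }(z)}\Big]=\frac{\Delta (x)}{\Delta (z)}\,\E e^{\mathrm{i}\tau W^{\prime }}~.
\end{equation}
We use Eq.~(\ref{hasym}) on typical diagrams and $|h_{\lambda }(x)|\leq h_{\lambda }(z)$ on the others. Uniformly in $\tau $, this gives
\begin{equation}
\E_{z}e^{\mathrm{i}\tau W}=\Psi (\tau )\,\E e^{\mathrm{i}\tau W^{\prime }}+O(1/m)~,\qquad \Psi (\tau ):=\frac{\Delta (x)}{\Delta (z)}\prod_{i<j:\,z_{i}>z_{j}}\frac{1-x_{j}/x_{i}}{1-z_{j}/z_{i}}~.
\end{equation}
The function $\Psi (\tau )=\sum_{\omega }\Psi _{\omega }e^{\mathrm{i}\tau \omega }$ is a finite sum that does not depend on $m$. Its frequencies lie in the group generated by $\ell _{1},\ldots ,\ell _{n_{0}}$, and $\sum_{\omega }\Psi _{\omega }=\Psi (0)=1$. The Fourier transform of $g$ is $[(s+\mathrm{i}\tau )(1-s-\mathrm{i}\tau )]^{-1}$, which is integrable. Fourier inversion therefore yields
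\begin{equation}
\E_{z}g(W+t_{m})=\sum_{\omega }\Psi _{\omega }\,\E g(W^{\prime }+t_{m}+\omega )+O(1/m)~.
\end{equation}
By the local limit theorem (Appendix~\ref{APP}), each expectation on the right equals $J+o(m^{-1/2})$, with $J$ as in (i) or (ii). In both cases $J\asymp m^{-1/2}$, so Eq.~(\ref{Hg}) gives Eq.~(\ref{exact}).

\emph{Step 4: the case $s=1$.} For typical $\lambda $, Eqs.~(\ref{tilt}) and~(\ref{kappa}) give
\begin{equation}
\min \{p_{a},p_{b}\}=[1+o(1)]\,R^{m}\kappa _{a}\,p_{z}\min \{1,e^{-W+O(\ln m)}\}~.  \label{edge}
\end{equation}
If $\bar{\ell}<0$, then $W=m\bar{\ell}+O(m^{2/3})$, and the last minimum is eventually $1$. This proves (iii).

If $\bar{\ell}=0$, put $\xi _{k}:=(\lambda _{k}-my_{k})/\sqrt{my_{k}(1+y_{k})}$, so that $W=\sqrt{m}\sum_{k=1}^{n_0}\ell _{k}\sqrt{y_{k}(1+y_{k})}\,\xi _{k}$. By Eq.~(\ref{Weyl}) with $n_{0}$ rows and Eq.~(\ref{hasym}), uniformly over typical $\lambda $,
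\begin{equation}
p_{z}(\lambda )=[1+o(1)]\,C_{m}\,\pi (\lambda )\prod_{i<j\leq n_{0}:\,z_{i}=z_{j}}(\lambda _{i}-\lambda _{j}+j-i)^{2}~,
\end{equation}
with $C_{m}$ independent of $\lambda $. Indeed, each of the finitely many other linear factors in $p_{z}/\pi $ is asymptotic to a positive multiple of $m$. Under $\pi $, the vector $\xi $ tends to a standard Gaussian, and each of its moments stays bounded. Under $p_{z}$, it therefore converges in law to Eq.~(\ref{GUE}). This law has a density and $v>0$, so the mean of the last minimum in Eq.~(\ref{edge}) tends to $J$.

It remains to check that $J>0$. Since $s=1$, we have $\ell _{i}\leq \ell _{j}$ whenever $i<j\leq n_0$ and $z_{i}=z_{j}$. Hence the point $\xi _{k}=-\ell _{k}\sqrt{y_{k}(1+y_{k})}$ lies in the support of Eq.~(\ref{GUE}). At this point, the linear form in (iv) equals $-v<0$.~$\blacksquare $

Thus the universal error exponent is exactly $-\ln R$, and counting the powers of $m$ in $\kappa _{a}$ and $\kappa _{b}$ gives Eq.~(\ref{order}). The prefactor in Theorem~\ref{UpperTHEO} is also nearly optimal. Take $\alpha _{1}=\cdots =\alpha _{n}>1$ and distinct $\beta _{k}>1$, so that $d_{A}=d$ and $d_{B}=0$. As $\beta \rightarrow (1,\ldots ,1)$, the convex function $\ln R_{s}$ tends on $(0,1)$ to a strictly decreasing linear function, so its minimizer tends to $1$. No bound of the form of Eq.~(\ref{upper}) can therefore hold for all spectra with a power of $N$ below $d-1/2$.

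\subsection{Discrimination of one- and two-mode Gaussian states: examples}

Ref.~\cite{PL} compares a thermal state with the vacuum. The universal version of this problem has $n=1$, $\alpha =\nu >1$ and $\beta =1$. Only the empty diagram contributes to $H^{(N)}$, and we find
\begin{equation}
R=\frac{2}{\nu +1}~,\qquad P_{U}^{(N)}\sim H^{(N)}=\frac{R^{N-3}}{2\nu }~.
\end{equation}
In this case, arbitrary unknown squeezing and displacement cost only a constant factor over $M^{(N)}=R^{N}/2$.

For two modes, take $\alpha =(2\theta ,2\theta )$ and $\beta =(4\theta ,\theta )$ with $\theta $ large. Uniformly in $0<p<1$, we have $\Phi _{p}^{+}(x)=2x^{p}[1+O(x^{-2})]$ and $\Phi _{p}^{-}(x)=2px^{p-1}[1+O(x^{-2})]$. Since $\alpha _{1}\alpha _{2}=\beta _{1}\beta _{2}$, it follows that
\begin{equation}
\inf_{s}M_{s}=1+O(\theta ^{-2})~,\qquad R\leq R_{1/2}=\tfrac{8}{9}+O(\theta ^{-2})~.
\end{equation}
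The Minkowski exponent thus tends to zero as $\theta\rightarrow\infty$, while the exponent of our test is at least $\ln (9/8)-o(1)$. The ratio between the two is unbounded. For fixed $\theta>1 $, we have $d_{A}=1$ and $d_{B}=0$, so that $P_{U}^{(N)}\asymp N^{s-1/2}R^{N}$.

\section{Conclusion\label{ConcSEC}}

We have shown that the symplectic spectra suffice both to bound the error in discriminating two Gaussian states and to construct a test. One fixed measurement, followed by a likelihood comparison, achieves the best exponent that the spectra can guarantee, and the Minkowski bound follows as a consequence. For fixed distinct spectra, this test is asymptotically minimax including the constant factor, and we have computed its asymptotic error in all cases. The measurement is collective and non-Gaussian, and we have not addressed its efficient implementation. Nor have we determined the exact minimax error at small $N$, where Theorem~\ref{LowerTHEO} gives no lower bound.

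\appendix

\section{Basic algebraic and probabilistic tools\label{APP}}

\noindent \textbf{Orthogonal-symplectic duality} (Ref.~\cite{KV}; Theorem~3.2(a) of Ref.~\cite{HTW}). For $m>2n$, the polynomials on $\mathbb{C}^{m}\otimes \mathbb{C}^{n}$, i.e., the vectors of $mn$ modes with finitely many photons, decompose under $O(m)\times U(n)$ as
\begin{equation}
\bigoplus_{\lambda }E_{\lambda }\otimes \left[ F_{\lambda }\otimes \mathrm{Sym}(\mathrm{Sym}^{2}\mathbb{C}^{n})\right] ~.
\end{equation}
The sum runs over the diagrams with at most $n$ rows, and the $E_{\lambda }$ are irreducible and pairwise inequivalent. If $\lambda $ has at most $r\leq n$ rows, Weyl's dimension formula reads
\begin{equation}
D_{\lambda }=\prod_{i=1}^{r}\frac{(2\lambda _{i}+m-2i)\,(\lambda _{i}+m-r-i-1)!}{(\lambda _{i}+r-i)!\,(m-2i)!}\prod_{i<j\leq r}(\lambda _{i}-\lambda _{j}+j-i)(\lambda _{i}+\lambda _{j}+m-i-j)~.  \label{Weyl}
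\end{equation}

\noindent \textbf{Monomial basis} (Ref.~\cite{FFL}, proving a conjecture of Vinberg). For $i<j$, a Dyck path from $i$ to $j$ is a sequence of pairs $(k,l)$ with $k<l$ that starts at $(i,i+1)$, ends at $(j-1,j)$, and raises either $k$ or $l$ by one at each step. Let $\mathcal{S}(\lambda )$ be the set of nonnegative integer arrays $(u_{kl})_{k<l}$ such that
\begin{equation}
\sum_{(k,l)\in \mathcal{P}}u_{kl}\leq \lambda _{i}-\lambda _{j}  \label{Dyck}
\end{equation}
for all $i<j$ and all Dyck paths $\mathcal{P}$ from $i$ to $j$. Then $F_{\lambda }$ has a basis indexed by $\mathcal{S}(\lambda )$. The vector labelled $\mathbf{u}$ is obtained from the highest weight vector by applying the lowering operator of each root $\mathbf{e}_{k}-\mathbf{e}_{l}$ exactly $u_{kl}$ times, in a fixed order. Its weight is $\lambda -\sum u_{kl}(\mathbf{e}_{k}-\mathbf{e}_{l})$, which gives Eq.~(\ref{FFLeq}). Note that all pairs on a path from $i$ to $j$ satisfy $i\leq k<l\leq j$, and that one such path visits $(i,j)$.

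\medskip
\noindent \textbf{Local limit theorem} \cite{Stone,Feller}. Let $W^{\prime }$ be a sum of $m$ independent copies of a variable with mean zero and variance $v>0$. Let $g$ be continuous with exponentially decaying tails, and let $t=o(\sqrt{m})$. If the variable is not supported on a coset of a lattice, then
\begin{equation}
\sqrt{2\pi vm}\;\E g(W^{\prime }+t)=\int_{\mathbb{R}}g+o(1)~.
\end{equation}
If it is supported on $\ell _{0}+\eta \mathbb{Z}$ with $\eta $ maximal, the integral is replaced by $\eta \sum_{j\in \mathbb{Z}}g(m\ell _{0}+t+j\eta )$.

\end{document}
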